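# THE ZHAO–LI BOUNDEDNESS CONDITION FOR P₀ LCPS: CRITICAL EXPONENTS AND A COMPLEXITY THRESHOLD AT p = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved global convergence of a regularized path-following algorithm for the P₀ linear complementarity problem (LCP) under a boundedness condition. The condition involves a regularization exponent $p$ and a smoothing exponent $q$, and it is quantified over all weight vectors. We determine, for $q>1$, how it depends on $p$ and how hard it is to check. For a P₀ LCP of order $n$, the set of admissible $p$ is empty, is $(0,\infty)$, or is an interval with endpoints $0$ and $1/m$ for an integer $m\le 2n-1$, and every such $m$ occurs. For $p>1$ the condition says exactly that the solution set is nonempty and bounded. For $p\le 1/(2n-1)$ it says exactly that all weighted Tikhonov trajectories are bounded. For fixed $p$, deciding the condition is coNP-complete if $p>1/2$, and complete for the universal theory of the reals if $p\le1/2$. We also construct a solvable P₀ LCP with integer data whose Tikhonov trajectory converges for every rational weight vector but diverges for an irrational one.

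**Key words.** linear complementarity problem, P₀ matrix, regularized central path, Tikhonov regularization, existential theory of the reals

**AMS subject classifications.** 90C33, 90C60, 68Q17, 14P10

## 1. Introduction.

Given an $n\times n$ matrix $M$ and $d\in R^n$, the linear complementarity problem (LCP) asks for a vector $x$ with
$$x\ge0,\qquad Mx+d\ge0,\qquad x^T(Mx+d)=0 .$$
Throughout, $M$ is a P₀ matrix: its principal minors are nonnegative. Equivalently, every $z\ne0$ has an index $i$ with $z_i\neq0$ and $z_i(Mz)_i\ge0$ [5]. For a weight vector $\omega>0$, $\Omega=\operatorname{diag}(\omega)$ and $\varepsilon>0$, the matrix $M+\varepsilon\Omega$ is a P matrix, so the LCP with data $(M+\varepsilon\Omega,d)$ has a unique solution $x^\omega(\varepsilon)$. This *Tikhonov trajectory* is semialgebraic. As $\varepsilon\downarrow0$, it therefore either converges to a solution of the LCP or tends to infinity.

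We begin with the earlier work. The trajectory was used algorithmically by Venkateswaran [16], and its limiting behavior was studied by Sznajder and Gowda [14]. It is bounded when the solution set is nonempty and bounded; see Facchinei and Kanzow [6] and Ravindran and Gowda [11]. To treat unbounded solution sets, Zhao and Li [17, 18, 19] combined regularization with smoothing. For $p>0$, $q\ge1$ and $(a,b,c)\in R^n_{++}\times R^{2n}$, their *regularized central path* is defined for $\theta\in(0,1]$ by
$$\bar x=x-\tfrac12\theta b>0,\quad \bar y=y-\tfrac12\theta b>0,\quad \bar X\bar y=\theta^qa^q,\quad y=Mx+d+\theta^pA^px+\theta c. \tag{1.1}$$
They proved that this path is bounded, and that their algorithm is globally convergent, under a hypothesis recalled below as Condition 2.1. They showed that many classical assumptions imply it, and that it can hold without strict feasibility.

The exponent $p$ appears in Condition 2.1, but its influence on the condition is not examined in [19]. We ask: *for which $p$ does the condition hold, and can one tell from the data?* For $q>1$ we obtain the following answers.

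i) The validity of the condition can change only at $p=1,\frac12,\dots,\frac1{2n-1}$, and each of these thresholds occurs. For $p>1$ the condition is equivalent to a nonempty bounded solution set. For $p\le1/(2n-1)$ it is equivalent to the boundedness of all Tikhonov trajectories.

ii) For each fixed $p>1/2$, the condition is characterized by finitely many linear systems, and deciding it is coNP-complete.

iii) For each fixed $p\le1/2$, deciding it is $\forall\mathbb R$-complete. Hardness holds already for solvable problems with triangular matrices.

Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ is the class of their complements [12]. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ [4]. The closest complexity results that we know concern the classical hypotheses. Recognizing P₀, R₀ or column sufficient matrices is coNP-complete (Tseng [15]), and so is recognizing P$_*$ matrices (Ma, Végh and Vladu [9]). By iii), failure of Condition 2.1 for $p\le1/2$ has no comparable short certificate unless $\mathrm{NP}=\exists\mathbb R$.

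This difficulty is shared by the path itself. For $p<1/2$ and $q\ge\max\{1,5p\}$, it is $\forall\mathbb R$-hard to decide whether the path (1.1) with $b=c=0$ is bounded for every $a$.

Two standard ideas are borrowed. The encoding of polynomial systems by elementary additions and multiplications goes back to work on Mnëv's universality theorem [10, 13]. The level-by-level test in section 4 is the usual description of a positive tropical linear space [1].

Section 2 restates the condition and collects estimates. Section 3 treats the dependence on $p$. Sections 4 and 5 treat $p>1/2$ and $p\le1/2$, respectively.

*Notation.* All norms are maximum norms, and $e=(1,\dots,1)^T$. We write $X=\operatorname{diag}(x)$, $A=\operatorname{diag}(a)$ and $G^+=\max\{G,0\}$. Powers of vectors are componentwise. We always put $k=1/p$. Asymptotic notation refers to $\varepsilon\downarrow0$, and its constants may depend on $M$, $d$, $p$, the weights, and the number $t$ introduced below.

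## 2. Tubes around the Tikhonov trajectory.

We first recall the condition of [18, 19].

CONDITION 2.1. *For every $(a,b,c)\in R^n_{++}\times R^{2n}$ and every scalar $\hat t$, there is $\theta^*\in(0,1]$ such that the pairs $(x,y)>0$ satisfying*
$$Xy\le\theta a^q,\qquad \|y-M(x+\tfrac12\theta b)-d-\theta^pA^px-\theta c\|\le\theta\hat t$$
*for some $\theta\in(0,\theta^*]$ form a bounded set.*

Define the tube
$$\mathcal T(\omega,\varepsilon,\delta)=\{(x,y)\ge0:\ Xy\le\delta e,\ \|y-(M+\varepsilon\Omega)x-d\|\le\delta\}.$$
We say that *$(C_p)$ holds at $\omega$* if, for every $t>0$, the sets $\mathcal T(\omega,\varepsilon,t\varepsilon^k)$ are uniformly bounded for all small $\varepsilon>0$. We say that *$(C_p)$ holds* if it holds at every $\omega>0$. Clearly $(C_p)$ implies $(C_{p'})$ for $p'<p$, and it implies that every Tikhonov trajectory is bounded. The points $(\bar x,\bar y)$ of (1.1) lie in $\mathcal T(a^p,\theta^p,t\theta)$ for a suitable $t$.

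PROPOSITION 2.1. *For $q>1$, Condition 2.1 is equivalent to $(C_p)$.*

*Proof.* The substitution $\omega=a^p$, $\varepsilon=\theta^p$ shows that $(C_p)$ implies Condition 2.1. Conversely, given $\omega$ and $t$, take
$$a=\lambda\omega^k,\qquad \theta=\varepsilon^k/\lambda,\qquad b=c=0,\qquad \hat t=2t\lambda .$$
Then $\theta^pA^p=\varepsilon\Omega$, and $\theta a^q=\lambda^{q-1}\varepsilon^k\omega^{kq}\ge2t\varepsilon^ke$ if $\lambda$ is large. Every point of $\mathcal T(\omega,\varepsilon,t\varepsilon^k)$ is thus a limit of positive pairs of the kind in Condition 2.1. □

From now on we work with $(C_p)$. We use the following theorem of Kojima, Mizuno and Noma [8]: *if $B$ is a P matrix, then $(x,y)\mapsto(Xy,\,y-Bx)$ is a homeomorphism of $R^{2n}_+$ onto $R^n_+\times R^n$.* In particular, every tube is nonempty, compact and connected. The next result bounds its width.

LEMMA 2.1. *For each $\omega>0$ there is a constant $C$ such that, for $0<\varepsilon\le1$ and $(x,y)\in\mathcal T(\omega,\varepsilon,\delta)$,*
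$$\|x^\omega(\varepsilon)\|\le C\varepsilon^{-n},\qquad \|x-x^\omega(\varepsilon)\|\le C\big(\delta\,\varepsilon^{-n}+\sqrt\delta\,\varepsilon^{1/2-n}\big).$$

*Proof.* Put $B=M+\varepsilon\Omega$. Since $M$ is a P₀ matrix, $\det B_{\alpha\alpha}\ge\prod_{i\in\alpha}\varepsilon\omega_i$ for every index set $\alpha$. Hence $\|B_{\alpha\alpha}^{-1}\|=O(\varepsilon^{-|\alpha|})$.

For $\ell,g\in R^n$, let $x(\ell,g)$ be the unique solution of
$$x\ge\ell,\qquad Bx+d+g\ge0,\qquad (x-\ell)^T(Bx+d+g)=0.$$
This map is continuous and piecewise affine. Its pieces have the form
$$x_{\bar\alpha}=\ell_{\bar\alpha},\qquad x_\alpha=-B_{\alpha\alpha}^{-1}(d_\alpha+g_\alpha+M_{\alpha\bar\alpha}\ell_{\bar\alpha}),$$
where $\bar\alpha$ is the complement of $\alpha$. A piece depends on $\ell$ only if $|\alpha|\le n-1$. So the Lipschitz constant is $O(\varepsilon^{-n})$ in $g$ and $O(\varepsilon^{1-n})$ in $\ell$. Since $x(0,0)=x^\omega(\varepsilon)$ and $x(0,-d)=0$, the first bound follows.

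Now let $(x,y)$ lie in the tube, and put $g^0=y-Bx-d$. If $x_i\le\sqrt{\delta/\varepsilon}$, set $\ell_i=x_i$ and $g_i=g^0_i$. Otherwise $y_i\le\sqrt{\delta\varepsilon}$, and we set $\ell_i=0$ and $g_i=g_i^0-y_i$. Then $x=x(\ell,g)$ with $\|\ell\|\le\sqrt{\delta/\varepsilon}$ and $\|g\|\le\delta+\sqrt{\delta\varepsilon}$. This gives the second bound. □

Our examples are built one variable at a time. A variable $\xi$ has *type $(\sigma,G)$* if its row of $Mx+d$ is $\sigma\xi-G$, where $\sigma\in\{0,1\}$ and $G$ is an affine function of earlier variables. If every variable has a type, then $M$ is lower triangular with diagonal entries $0$ or $1$, and hence is a P₀ matrix. We write $\omega_\xi$ for the weight of $\xi$.

LEMMA 2.2. *Let $\xi$ have type $(\sigma,G)$, and put $D=\sigma+\varepsilon\omega_\xi$. On $\mathcal T(\omega,\varepsilon,\delta)$ with $\delta>0$,*
$$(G-\delta)/D\le\xi\le(G^++\delta)/D+\sqrt{\delta/D}, \tag{2.1}$$
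$$\xi\le2\delta/|G|\ \text{ if } G\le-2\delta,\qquad |D\xi-G|\le\delta+\delta/\xi\ \text{ if }\xi>0. \tag{2.2}$$
*If this row has zero residual and complementarity product $\mu$, then*
$$G^+/D\le\xi\le G^+/D+\sqrt{\mu/D}. \tag{2.3}$$

*Proof.* The partner of $\xi$ is $y_\xi=D\xi-G+g$, where $|g|\le\delta$, $y_\xi\ge0$ and $\xi y_\xi\le\delta$. The lower bound in (2.1) and both bounds in (2.2) are immediate. If the upper bound in (2.1) failed, we would have $\xi>\sqrt{\delta/D}$ and $y_\xi>\sqrt{\delta D}$, which is impossible. The proof of (2.3) is the same. □

We now describe how $(C_p)$ can fail. A *sum* is a finite expression $\sum_vc_v\varepsilon^v$ with real exponents and coefficients. Its order, $\operatorname{ord}$, is the least exponent with a nonzero coefficient, and $\operatorname{ord}0=\infty$. The order of a vector is the least order of its components. A sum is *nonnegative* if it is zero or its leading coefficient is positive.

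A *witness for $k$* consists of $\omega>0$ and vectors $x,y$ of nonnegative sums such that
$$\operatorname{ord}x<0,\qquad\operatorname{ord}Xy\ge k,\qquad\operatorname{ord}\big(y-(M+\varepsilon\Omega)x-d\big)\ge k. \tag{2.4}$$
Deleting all terms of $x$ and $y$ with exponent greater than $k$ preserves these properties, because each component keeps its leading term or becomes zero.

LEMMA 2.3. *If a witness for $k$ exists, then $(C_p)$ fails. If $k$ is rational and $(C_p)$ fails, there is a witness for $k$ whose exponents lie in $[-n,k]$.*

*Proof.* The first assertion is clear. For the second, fix $\omega$ and $t$ for which the tubes are not uniformly bounded. The set of points of $\mathcal T(\omega,\varepsilon,t\varepsilon^k)$ maximizing $\|x\|$ depends semialgebraically on $\varepsilon$. It therefore has a semialgebraic selection, whose components are convergent Puiseux series for small $\varepsilon$ [3]. These series satisfy (2.4), and their orders are at least $-n$ by Lemma 2.1. Delete the terms with exponent greater than $k$. □

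## 3. The critical exponent.

We first identify the condition at the two ends of the range of $p$.

THEOREM 3.1. *Let $M$ be a P₀ matrix.*

*(i) If the solution set is nonempty and bounded, then $(C_p)$ holds for every $p$. For $p>1$ the converse is true.*

*(ii) If $p\le1/(2n-1)$, then $(C_p)$ holds at $\omega$ if and only if $x^\omega(\varepsilon)$ is bounded as $\varepsilon\downarrow0$. For such $p$ and any $q\ge1$, the path (1.1) is bounded if and only if the Tikhonov trajectory with weights $a^p$ is.*

*Proof.* (i) The first assertion is [19, Proposition 2.1(g)], and we include a short proof. Suppose that all solutions have norm less than $R$, and let $x^*$ be one of them. Put $\delta=\max\{t\varepsilon^k,\varepsilon\|\Omega x^*\|\}$. The connected set $\mathcal T(\omega,\varepsilon,\delta)$ contains $(x^*,Mx^*+d)$. If it had points with $\|x\|\ge R$ for arbitrarily small $\varepsilon$, it would have points with $\|x\|=R$. A limit of these would be a solution of norm $R$, a contradiction.

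Conversely, let $k<1$ and assume $(C_p)$. The Tikhonov trajectory converges, so a solution exists. For every solution $x$, the pair $(x,Mx+d)$ lies in $\mathcal T(e,\varepsilon,\varepsilon^k)$ once $\varepsilon^{1-k}\|x\|\le1$. Hence the solution set is bounded.

(ii) For $\delta=t\varepsilon^k$ and $k\ge2n-1$, Lemma 2.1 gives $\|x-x^\omega(\varepsilon)\|=O(1)$ on the tube. Both assertions follow. □

*Remark 3.1.* Proposition 2.1 of [19] states that Condition 2.1 does not imply boundedness of the solution set. By Theorem 3.1(i), this statement needs $p\le1$. The local analysis and the experiments of [19] use $p=2$, where the condition coincides with the classical assumption.

The intermediate exponents are governed by the following observation. Since $M+\varepsilon\Omega$ contains only integer powers of $\varepsilon$, the fractional parts of the exponents in a witness can be moved.

LEMMA 3.1. *Suppose that a witness for $k$ exists, and let $0<\gamma\le1/4$. It can be transformed into a triple $(\omega,x',y')$ with the following properties.*

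*(i) Every exponent has the same integer part as an old exponent, and its fractional part lies in $\{0\}\cup\{1-j\gamma/(2n):1\le j\le2n\}$.*

*(ii) The triple is a witness for $m+1-2\gamma$ for each integer $m$ with $0\le m<k$.*

*(iii) If $k$ is an integer, the triple is a witness for $k$.*

*Proof.* Let $F$ be the set of nonzero fractional parts of the orders of the nonzero components of $x$ and $y$. Then $|F|\le2n$. Choose a strictly increasing map $\varphi$ from $F$ into $\{1-j\gamma/(2n):1\le j\le2n\}$, and put $\varphi(0)=0$. For an integer $j$ and $f\in[0,1)$, replace $\varepsilon^{j+f}$ by $\varepsilon^{j+\varphi(f)}$ if $f\in F\cup\{0\}$, and by $0$ otherwise. This gives (i).

The operation is linear, fixes constants, and commutes with multiplication by $\varepsilon$. So the new residual is the transform of the old one. The leading terms of the components of $x$ and $y$ remain leading, with the same coefficients, and negative exponents remain negative.

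Integer exponents are unchanged. Any other retained exponent $v$ becomes at least $\lceil v\rceil-\gamma$. Thus $v>m$ becomes at least $m+1-\gamma$. Also, $v+v'>m$ implies $\lceil v\rceil+\lceil v'\rceil\ge m+1$, so the new sum is at least $m+1-2\gamma$. This proves (ii).

If $k$ is an integer, then $v\ge k$ is preserved. If $v+v'\ge k$, either both numbers are integers or $\lceil v\rceil+\lceil v'\rceil\ge k+1$. In both cases the new sum is at least $k$. This proves (iii). □

THEOREM 3.2. *Let $M$ be a P₀ matrix of order $n$, and let $\Pi=\{p>0:(C_p)\text{ holds}\}$. Then $\Pi$ is one of the sets*
$$\emptyset,\qquad(0,\infty),\qquad(0,1/m],\qquad(0,1/m),$$
*where $m$ is an integer with $1\le m\le2n-1$. If $\Pi\ne\emptyset$, then $1/(2n-1)\in\Pi$. In order $n$, the set $(0,1/m]$ occurs for every $m\le2n-1$, and $(0,1/m)$ occurs for every $m\le2n-3$.*

*Proof.* Suppose that the condition fails for some $k>m$, where $m\ge0$ is an integer. It then fails for a rational number in $(m,k]$. By Lemmas 2.3 and 3.1, it fails for every exponent below $m+1$. Hence the failing values of $k$ form the empty set, the whole half-line, or an interval $(0,m)$ or $(0,m]$ with $m$ a positive integer. If $\Pi\neq\emptyset$, all Tikhonov trajectories are bounded, and Theorem 3.1(ii) gives $1/(2n-1)\in\Pi$.

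For the examples, write $m=2j-1-\sigma$ with $\sigma\in\{0,1\}$. Let $x_1$ have type $(\sigma,0)$, and let $x_i$ have type $(0,x_{i-1})$ for $2\le i\le j$. For $k\ge m$, (2.1) gives by induction
$$x_i=O\big(\varepsilon^{(k-m)/2+j-i}\big)$$
on the tubes. So $(C_p)$ holds for $k\ge m$.

For any $k$, take $\omega=e$ and
$$x_1=2\varepsilon^{(k-1+\sigma)/2},\quad y_1=(\sigma+\varepsilon)x_1,\quad x_i=x_{i-1}/\varepsilon,\quad y_i=0\quad(i\ge2).$$
This point lies in $\mathcal T(e,\varepsilon,8\varepsilon^k)$ for $\varepsilon\le1$, and $x_j=2\varepsilon^{(k-m)/2}$. Hence $\Pi=(0,1/m]$.

Now append a variable of type $(0,x_j-1)$. For $k>m$ we have $x_j\to0$, so the new variable is bounded by (2.2). For $k=m$ it equals $1/\varepsilon$ at the extension of the point above. The enlarged problem therefore has $\Pi=(0,1/m)$. Variables of type $(1,0)$ can be added to reach order $n$. □

*Remark 3.2.* For $q=1$, Condition 2.1 follows from $(C_p)$. It also implies $(C_{p'})$ for every $p'<p$, since a higher power of $\varepsilon$ absorbs any constant. By Theorem 3.2, it is equivalent to $(C_p)$ whenever $1/p$ is not an integer.

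## 4. The case p > 1/2.

For fixed $p>0$, let $\mathrm{BC}(p)$ be the following problem: given integer $M$ and $d$, decide whether $M$ is a P₀ matrix and $(C_p)$ holds. A negative principal minor is a short certificate for a negative answer. In proving upper bounds we may therefore assume that $M$ is a P₀ matrix.

By Theorem 3.2, for $p>1/2$ it suffices to consider $k\in\{\frac12,1,\frac32\}$. In this range the weights can be eliminated. A *loose witness for $k$* consists of vectors $x,y,r$ of nonnegative sums such that
$$\operatorname{ord}x<0,\quad\operatorname{ord}Xy\ge k,\quad\operatorname{ord}(y-Mx-d-r)\ge k,\quad\operatorname{ord}r_i=1+\operatorname{ord}x_i\ \text{ for all } i.$$

LEMMA 4.1. *Let $M$ be a P₀ matrix and $k\in\{\frac12,1,\frac32\}$. Then $(C_p)$ fails if and only if a loose witness for $k$ exists.*

*Proof.* A witness gives a loose witness with $r=\varepsilon\Omega x$. Conversely, suppose that a loose witness exists and that $(C_p)$ holds. Put $\omega_i=\lim r_i/(\varepsilon x_i)>0$, with $\omega_i=1$ if $x_i=0$. Let $U=\{i:\operatorname{ord}x_i<0\}$ and $g=y-Mx-d-r$. Define
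$$\tilde g_i=g_i\quad(i\in U),\qquad\tilde g_i=g_i+r_i-\varepsilon\omega_ix_i\quad(i\notin U).$$
For $i\notin U$, the sum $r_i-\varepsilon\omega_ix_i$ has order greater than $1$. Hence $k'=\min\{k,\operatorname{ord}\tilde g\}$ either equals $k$ or satisfies $1<k'<k<2$. In both cases $(C_{1/k'})$ holds, by Theorem 3.2.

For small $\varepsilon$, let $(\tilde x,\tilde y)\ge0$ solve
$$\tilde X\tilde y=Xy,\qquad\tilde y=(M+\varepsilon\Omega)\tilde x+d+\tilde g.$$
This pair lies in $\mathcal T(\omega,\varepsilon,t\varepsilon^{k'})$ for some $t$, so $\tilde x=O(1)$. Put $z=x-\tilde x$. Since the two pairs have the same products, $z_i(y_i-\tilde y_i)\le0$ for every $i$. Moreover,
$$y_i-\tilde y_i=(Mz)_i+\begin{cases}\varepsilon\omega_iz_i,&i\notin U,\\ r_i-\varepsilon\omega_i\tilde x_i,&i\in U.\end{cases}$$
For $i\in U$, both $x_i$ and $r_i/\varepsilon$ tend to infinity. So $z_i>0$ and $r_i-\varepsilon\omega_i\tilde x_i>0$ for small $\varepsilon$. It follows that $z\ne0$ and that $z_i(Mz)_i<0$ whenever $z_i\ne0$. This contradicts the P₀ property. □

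The existence of a loose witness is a linear question once its orders are known.

THEOREM 4.1. *Let $M$ be a P₀ matrix and $k\in\{\frac12,1,\frac32\}$. Then $(C_p)$ fails if and only if one can assign values $\nu_j\in R\cup\{\infty\}$ to the $3n$ coordinates of $z=(x,y,r)$ so that*
$$\min_i\nu(x_i)<0,\qquad\nu(x_i)+\nu(y_i)\ge k,\qquad\nu(r_i)=1+\nu(x_i), \tag{4.1}$$
*and so that the following system has a real solution $z^v$ for $v=0$ and for each finite value $v$ of $\nu$:*
$$z_j=0\ \text{ if }\nu_j>v,\qquad z_j>0\ \text{ if }\nu_j=v,\qquad y=Mx+r+\chi_vd\ \text{ if }v<k. \tag{4.2}$$
*Here $\chi_0=1$, and $\chi_v=0$ for $v\ne0$.*

*Proof.* Given a loose witness, let $\nu$ record its orders, and let $z^v$ be the coefficient of $\varepsilon^v$. Conversely, $\sum_v\varepsilon^vz^v$ is a loose witness with orders $\nu$. Now apply Lemma 4.1. □

THEOREM 4.2. *$\mathrm{BC}(p)$ is coNP-hard for every $p>0$, even for solvable P₀ problems. It is coNP-complete for $p>1/2$.*

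*Proof.* Let $p>1/2$. The systems (4.2) depend on $\nu$ only through its infinite values and the order relations among its finite values, $0$ and $k$. These relations and (4.1) form a linear system with small coefficients, so $\nu$ can be chosen rational and of polynomial size. Given $\nu$, the at most $3n+1$ systems (4.2) can be checked by linear programming. Thus $\mathrm{BC}(p)\in\mathrm{coNP}$.

For hardness, take a 3-SAT formula with $L\ge1$ clauses. We use the following variables, in this order.

- A variable $\xi_0$ has type $(1,1)$. Put $s=1-\xi_0$.
- For each Boolean variable there is a pair $(\xi_j,\eta_j)$ with rows $\eta_j-s$ and $1-\xi_j$, respectively. We identify its two literals with $\ell=\xi_j$ and $\ell=1-\xi_j$.
- For each literal, $u_\ell$ has type $(1,2\ell-1)$.
- For each clause $K$, $v_K$ has type $(1,1-\sum_{\ell\in K}u_\ell)$.
- Finally, $h$ has type $(0,1-2\sum_Kv_K)$.

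The matrix is block triangular, and each diagonal block is $0$, $1$ or skew-symmetric. So it is a P₀ matrix. Every solution has
$$s=0,\quad\eta_j=0,\quad0\le\xi_j\le1,\quad u_\ell=(2\ell-1)^+,\quad v_K=\Big(1-\sum_{\ell\in K}u_\ell\Big)^+.$$
The choice $\xi_j=1/2$, $h=0$ gives a solution.

Suppose that the formula is unsatisfiable. Given a solution, declare variable $j$ true if $\xi_j>1/2$. Some clause then has all its literals at most $1/2$, so $v_K=1$, which forces $h=0$. The solution set is bounded, and $(C_p)$ holds by Theorem 3.1(i).

Suppose that the formula is satisfiable, and put $\gamma=1/(8L)$. According to a satisfying assignment, let $\rho_j=1-\gamma$ for true variables and $\rho_j=\gamma$ for false ones. Give $\xi_j$ the weight $1/\rho_j$ for $j\ge1$, and give all other variables the weight $1$. On the Tikhonov trajectory, $\eta_j=0$ and $\xi_j=\rho_j/(1+\varepsilon)$. Hence $\lim v_K\le2\gamma$ for every clause, and $\lim\varepsilon h\ge1/2$. So $(C_p)$ fails. □

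## 5. The case p ≤ 1/2.

For $k\ge2$ a tube is thin enough to detect the effect of one weight at two different scales. This makes it possible to multiply unknowns. We begin with the upper bound.

PROPOSITION 5.1. *$\mathrm{BC}(p)\in\forall\mathbb R$ for every $p>0$.*

*Proof.* By Theorem 3.2 we may assume that $2k$ is an integer. Apply Lemma 2.3, then Lemma 3.1 with $\gamma=1/4$, and delete the terms with exponent greater than $k$. We find that $(C_p)$ fails if and only if there is a witness for $k$ with all exponents in $[-n,k]\cap\frac1{8n}\mathbb Z$. Such a witness has $O(n^3)$ real coefficients. Nonnegativity and (2.4) are expressed by a Boolean combination, of polynomial size, of polynomial equations and inequalities in these coefficients and $\omega$. □

For the lower bounds we use two known facts. Solvability over the reals is $\exists\mathbb R$-complete for systems of integer polynomial equations, and also for systems of strict integer polynomial inequalities [12].

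Write each unknown and each intermediate value as a difference of positive numbers. Each polynomial then becomes $P-Q$, where $P$ and $Q$ are computed from positive unknowns and the constant $1$ by polynomially many additions and multiplications. Introduce one unknown for each operation. This shows that it is $\exists\mathbb R$-hard to decide whether a system of equations of the forms
$$Y_i=Y_j,\qquad Y_l=Y_i+Y_j,\qquad Y_l=Y_iY_j \tag{5.1}$$
has a positive solution $(Y_1,\dots,Y_m)$ with $Y_1=1$.

THEOREM 5.1. *From a system (5.1) one can construct in polynomial time a solvable LCP, with $M$ a lower triangular P₀ matrix and all entries of $M$ and $d$ in $\{0,\pm1,\pm2\}$. It has distinguished weights $\omega_1,\dots,\omega_m$, and the following hold for every $p<1/2$.*

*(i) If $(\omega_j/\omega_1)_{j\le m}$ does not solve (5.1), then $(C_p)$ holds at $\omega$.*

*(ii) If (5.1) has a positive solution with $Y_1=1$, then there is $\omega>0$ whose Tikhonov trajectory is unbounded. For each $q\ge\max\{1,5p\}$, there is also $a>0$ for which the path (1.1) with $b=c=0$ is unbounded.*

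*Proof.* We first translate (5.1) into tests on weights $\omega_1,\dots,\omega_N$, where $N\ge m$. A *linear test* $\lambda\in\mathbb Z^N$ is passed if $\lambda^T\omega=0$. A *quadratic test* is passed if $\lambda^T\omega=\lambda^T\omega^2=0$.

Let $e_j$ denote the unit vectors. The first two kinds of equation give the linear tests $e_i-e_j$ and $e_l-e_i-e_j$. For $Y_l=Y_iY_j$, introduce new indices $i'$ and $l'$, the linear tests
$$\lambda'=e_{i'}-e_i-e_j,\qquad\lambda''=e_{l'}-e_l-e_1,$$
and the quadratic test $\lambda=\lambda'-\lambda''$. If the two linear tests are passed, then $\lambda^T\omega=0$ and $\lambda^T\omega^2=2(\omega_i\omega_j-\omega_l\omega_1)$. Thus weights that pass all tests give a solution $Y_j=\omega_j/\omega_1$ of (5.1), and every positive solution with $Y_1=1$ arises in this way. With each test $\lambda$ we also include $-\lambda$.

The LCP has the following variables, in this order.

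- $\xi_0,\dots,\xi_N$ have type $(1,1)$ and weights $\omega_0,\dots,\omega_N$. Put $s_j=1-\xi_j$.
- For each test, $z_\lambda$ has type $(\sigma,G_\lambda)$ with $G_\lambda=\sum_j\lambda_js_j$. Here $\sigma=1$ for a linear test and $\sigma=0$ for a quadratic test. Put $Z=\sum_\lambda z_\lambda$.
- $v$ has type $(1,s_0-Z)$, and $w$ has type $(0,s_0-v)$.
- $h_1$ has type $(0,s_0-w)$, and $h_2$ has type $(0,h_1)$.

Setting all $\xi_j=1$ and all other variables equal to $0$ gives a solution. On $\mathcal T(\omega,\varepsilon,\delta)$ with $\delta\to0$, (2.1) and (2.2) give $\xi_j=(1+\varepsilon\omega_j)^{-1}+O(\delta)$. Hence
$$s_0=\varepsilon\omega_0+O(\varepsilon^2+\delta),\qquad G_\lambda=\varepsilon\lambda^T\omega-\varepsilon^2\lambda^T\omega^2+O(\varepsilon^3+\delta). \tag{5.2}$$

(i) Here $\delta=t\varepsilon^k=o(\varepsilon^2)$, and some test fails. We write $\kappa$ for various positive constants. By (2.1) and (5.2), every $z_\lambda$ is bounded.

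If a linear test fails, then $G_\lambda\ge\kappa\varepsilon$ for one choice of sign. If a quadratic test fails, then $G_\lambda\ge\kappa\varepsilon^2$ for one choice of sign. In both cases (2.1) gives $Z\ge\kappa\varepsilon$.

Since $\sqrt\delta=o(\varepsilon)$, (2.1) also gives $0\le v\le(s_0-Z)^++o(\varepsilon)$. Therefore
$$\kappa\varepsilon\le\min\{s_0,Z\}-o(\varepsilon)\le s_0-v\le s_0=O(\varepsilon).$$
It follows that $\kappa\le w=O(1)$. Then $h_1=O(\delta)$ by (2.2), and $h_2=O(\delta/\varepsilon+\sqrt{\delta/\varepsilon})$ by (2.1). All variables are bounded.

(ii) Choose $\omega_1,\dots,\omega_N$ that pass all tests, and give every other variable except $w$ the weight $1$. Consider either the Tikhonov trajectory or the path (1.1) with $a=\omega^k$, $b=c=0$ and $\varepsilon=\theta^p$. The residuals vanish. The products are $0$ or $(\varepsilon\omega_i)^{q/p}$, and hence are $O(\varepsilon^5)$.

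By (5.2), $G_\lambda=O(\varepsilon^2)$ for linear tests and $G_\lambda=O(\varepsilon^3)$ for quadratic tests. So (2.3) gives $Z=O(\varepsilon^2)$ and $v\ge(s_0-Z)/(1+\varepsilon)$. Thus $s_0-v\le C\varepsilon^2$ for small $\varepsilon$. The constant $C>0$ does not depend on $\omega_w$, because the variables preceding $w$ do not.

Take $\omega_w=2C$. Then $w\le\varepsilon/2+O(\varepsilon^2)$, while $s_0=\varepsilon+O(\varepsilon^2)$. By (2.3), $h_1\ge1/4$ and $h_2\ge1/(4\varepsilon)$ for small $\varepsilon$. □

COROLLARY 5.1. *(i) For triangular P₀ problems, it is $\forall\mathbb R$-hard to decide whether all Tikhonov trajectories are bounded. For fixed $p<1/2$ and $q\ge\max\{1,5p\}$, it is also $\forall\mathbb R$-hard to decide whether the path (1.1) with $b=c=0$ is bounded for every $a$.*

*(ii) There is a solvable P₀ LCP with integer data whose Tikhonov trajectory converges for every rational $\omega>0$ and is unbounded for some real $\omega>0$.*

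*Proof.* Part (i) is immediate from Theorem 5.1. For (ii), apply the theorem to $Y_2=Y_1+Y_1$, $Y_2=Y_3Y_3$. The trajectory can be unbounded only if $\omega_3/\omega_1=\sqrt2$. □

At $p=1/2$, the second-order term in (5.2) is lost in the error $\delta$. The smoothing term, however, provides the intermediate scale $\varepsilon^{1/2}$. To use it we need a different hard problem.

LEMMA 5.1. *Given integer bilinear forms $B_l(\rho,u)=\sum_{i,j}c^l_{ij}\rho_iu_j$, it is $\exists\mathbb R$-hard to decide whether there are $\rho>0$ and $u\ge0$ with $B_l(\rho,u)>0$ for all $l$.*

*Proof.* Start from a system of strict inequalities $P>Q$ as above, with separate operations for each side. Introduce a positive unknown for each operation. Require it to be smaller than the result of the operation on the side of $P$, and larger on the side of $Q$, and compare the two outputs. By monotonicity and continuity, solvability is preserved. We obtain strict homogeneous linear inequalities and inequalities $Y_l\gtrless Y_iY_j$, with $Y_1=1$.

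Put $Y_i=\rho_i/\rho_1$, impose $\rho_1u_1>0$, and multiply each linear inequality by $\rho_1u_1$. Replace $Y_l>Y_iY_j$ by
$$\rho_1u_*>\rho_ju_1,\qquad\rho_lu_1>\rho_iu_*,$$
where $u_*$ is a new unknown. For $Y_l<Y_iY_j$, reverse both inequalities. □

We can now prove the main result.

THEOREM 5.2. *For every $p\le1/2$, $\mathrm{BC}(p)$ is $\forall\mathbb R$-complete. It remains $\forall\mathbb R$-hard for solvable problems with lower triangular P₀ matrices.*

*Proof.* By Proposition 5.1 and Theorem 5.1, only hardness for $p=1/2$ remains. Given forms $B_l$ as in Lemma 5.1, use the following variables.

- The variables $u_j$, and two further variables $u'$ and $u''$, have type $(0,0)$.
- For each $i$, with $G=1$, and for each pair $(i,j)$, with $G=1+u_j$, there are a variable $\xi$ of type $(1,G)$ and a variable $\eta$ of type $(0,G-\xi)$. Denote the second variables by $\eta_i$ and $\eta_{ij}$, and the corresponding ratios $\omega_\xi/\omega_\eta$ by $\rho_i$ and $\rho_{ij}$. Put $\Delta_{ij}=\eta_{ij}-\eta_i$.
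- Let $\Psi$ range over the expressions $u'+\Delta_{ij}$, $u'-\Delta_{ij}$ and $\sum_{i,j}c^l_{ij}\Delta_{ij}$. For each of them, $v_\Psi$ has type $(1,u''-\Psi)$.
- Finally, $h$ has type $(0,H)$ with $H=u''-\sum_\Psi v_\Psi$.

Setting every $\xi=1$ and all other variables equal to $0$ gives a solution.

Consider the tube with $\delta=t\varepsilon^2$. By (2.1), the variables $u_j,u',u''$ are $O(\varepsilon^{1/2})$. Each $\xi$ is bounded away from zero by (2.1), so (2.2) gives $G-\xi=\varepsilon\omega_\xi G+O(\varepsilon^2)$. Then each $\eta$ is bounded away from zero by (2.1), and (2.2) gives $\eta=(\omega_\xi/\omega_\eta)G+O(\varepsilon)$. Therefore
$$\Delta_{ij}=\rho_{ij}-\rho_i+\rho_{ij}u_j+O(\varepsilon). \tag{5.3}$$
By (2.1), $v_\Psi=(u''-\Psi)^++O(\varepsilon)$. Hence all variables preceding $h$ are bounded, and
$$H\le\min_\Psi\Psi+O(\varepsilon).$$

Suppose that the bilinear system has no solution. If $\rho_{ij}\ne\rho_i$ for some pair, then one of $u'\pm\Delta_{ij}$ has a negative limit. Otherwise (5.3) gives $\sum c^l_{ij}\Delta_{ij}=B_l(\rho,u)+O(\varepsilon)$, and at each point of the tube some $B_l(\rho,u)$ is nonpositive. In both cases $H^+=O(\varepsilon)$. So $h=O(1)$ by (2.1), and $(C_{1/2})$ holds.

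Suppose now that $(\rho^*,u^*)$ solves the bilinear system. Choose weights with $\rho_{ij}=\rho_i=\rho_i^*$. Set
$$u_j=u_j^*\varepsilon^{1/2},\qquad u'=K\varepsilon^{1/2},\qquad u''=\kappa\varepsilon^{1/2},$$
where $K>\max\rho_i^*u_j^*$ and $\kappa>0$ is small. Determine the remaining variables successively with zero products, and determine $y$ so that all residuals vanish. The resulting point lies in $\mathcal T(\omega,\varepsilon,t\varepsilon^2)$ for some $t$. By (5.3), every $\Psi$ exceeds $u''$ for small $\varepsilon$. Thus all $v_\Psi$ vanish, and $h=\kappa\varepsilon^{-1/2}/\omega_h$. Hence $(C_{1/2})$ fails. □

## 6. Final remarks.

For $q>1$, Condition 2.1 is a finite hierarchy of conditions indexed by $p$. The hierarchy runs from boundedness of the solution set to boundedness of all Tikhonov trajectories. Its complexity changes from coNP-complete to $\forall\mathbb R$-complete at $p=1/2$. By Remark 3.2, these descriptions apply to $q=1$ when $1/p$ is not an integer. We have not determined whether Condition 2.1 and $(C_p)$ coincide for $q=1$ at the remaining exponents.

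The hardness in Corollary 5.1 comes from the quantifier over weights. For one rational $\omega$ and a P₀ matrix, the eventual support of $x^\omega(\varepsilon)$ is a short certificate of either boundedness or unboundedness, and it can be checked by Cramer's rule. In the constructions of section 5, the bad weights form a set of measure zero. It would be interesting to know the complexity of deciding whether the condition holds for almost every weight vector. For background on real quantifier problems of this kind, see [2, 7].
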